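# HOW LOCAL CAN LOCAL LEARNING BE? A CUBE-ROOT LAW FOR GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how many neighbors a local learning algorithm needs when its inputs are Gaussian in a Hilbert space. An algorithm is local if, among $m$ examples, it reads only the labels of the $k_m$ nearest to the point of interest. For every covariance operator, we give a necessary and sufficient condition on $k_m$ for a consistent local algorithm to exist. It follows that $m^{1/3}$ neighbors suffice for all Gaussian inputs and that no smaller exponent does. For Brownian motion the critical exponent is $1-9\Gamma(1/4)^4/(512\pi)\approx0.0332$. The lower bounds hold for all algorithms, and they are attained by local risk regularization with a balanced vicinity function.

*Keywords*: Local risk regularization; nearest neighbors; Gaussian measure; consistency; rate-distortion function.

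AMS Subject Classification: 68T05, 62G08, 60G15

## 1. Introduction

A local learning algorithm postpones training until a point of interest $x_0$ is given, and then fits a model to the examples near $x_0$. The principle is due to Bottou and Vapnik (Ref. 4). Its basic parameter is the size of the vicinity, and its basic question is how small that size may be.

Li, Chen and Tang (Ref. 13) introduced local risk regularization (LRR) in a reproducing kernel Hilbert space. With infinite-dimensional inputs in mind, they bounded its sample error without capacity assumptions, and left open how the decay of the locality parameter governs convergence. In $\mathbb R^d$, consistency is not an obstacle: any number of neighbors $k_m\to\infty$ with $k_m/m\to0$ is enough (Ref. 18). There are also guarantees for locally trained kernel machines and neural networks (Refs. 10 and 2). Zakai and Ritov (Ref. 21) showed that every consistent method behaves locally on slowly shrinking vicinities.

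In infinite dimension, averages over small balls need not recover a function, even for a Gaussian measure (Refs. 14 and 15), and the nearest neighbor average can be inconsistent (Ref. 6). Wang *et al.* (Ref. 19) recently proved that Gaussian ball averages recover all bounded functions exactly when the number of covariance eigenvalues in $(t,2t]$ is bounded in $t$. This excludes Brownian motion. Györfi *et al.* (Ref. 9) give conditions on the input distribution under which the nearest neighbor average is consistent. These results concern one way of using a vicinity, namely averaging over it. Consistent algorithms exist on every separable metric space (Ref. 11), so they leave open whether the fault lies with averaging or with locality itself.

In this paper, we answer this question for every Gaussian measure and every sequence $k_m=o(m)$ (Theorem 4.1). For large classes of inputs the answer takes the form

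$$
\log k_m\ \ge\ \theta\log m-O\big(\sqrt{\log m}\big). \tag{1.1}
$$

Local learning is possible for all Gaussian inputs if and only if (1.1) holds with $\theta=1/3$ (Theorem 5.1). It is possible for Brownian motion in $L^2[0,1]$ if and only if (1.1) holds with $\theta=1-9\Gamma(1/4)^4/(512\pi)$ (Theorem 5.2). Below the threshold every local algorithm fails, even one that knows the input distribution and all the inputs. At the threshold, LRR with a suitable vicinity function succeeds. A single version that does not know the input distribution needs only $m^{o(1)}$ times as many neighbors (Theorem 4.2). To our knowledge, no such threshold was previously known.

The mechanism is hubness (Ref. 16): nearly all neighbors of a typical point lie in one set of very small measure, whose labels may be unrelated to the rest. We count the remaining neighbors by interpolating between two known rate-distortion functions. One describes small balls with random centers (Refs. 7 and 8). The other prescribes the output distribution (Ref. 17) and corresponds to entropic optimal transport (Ref. 20). The count uses exponential tilting and a local limit theorem, in the manner of Ref. 1.

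The paper proceeds as follows. Section 2 describes the balanced algorithm. Section 3 gives an obstruction that applies to all local algorithms. The exact condition is proved in Sec. 4 and evaluated in Sec. 5. Section 6 concludes.

## 2. The Balanced Algorithm and Function Reconstruction

Let $X$ be a separable Hilbert space, and let $\rho$ be a probability measure on $X\times[-1,1]$ with marginal $\mu$ on $X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$, and $x_0$ is drawn independently from $\mu$. Throughout, $k_m$ are positive integers with $k_m/m\to0$. Distance ties are broken by index.

**Definition 2.1.** A *rule* is a sequence of measurable functions $\hat f_m(x_0)$ of $(\mathbf z,x_0)$, which may depend on $\mu$. It is *$k_m$-local* if it depends on the labels only through those of the $k_m$ nearest neighbors of $x_0$. It is *consistent for $\mu$* if $E(\hat f_m(x_0)-f_\rho(x_0))^2\to0$ for every $\rho$ with marginal $\mu$. The sequence $(k_m)$ is *sufficient for $\mu$* if some $k_m$-local rule is consistent for $\mu$.

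Let $K$ be any continuous positive semi-definite kernel with $K(x,x)=1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$.

**Learning Scheme.** Given weights $\omega_i\ge0$ that depend only on $x_0,\dots,x_m$, put

$$
f_{\mathbf z,x_0}=\arg\min_{f\in\mathcal H_K}\Big\{\sum_{i=1}^m\omega_i(y_i-f(x_i))^2+\|f\|_K^2\Big\},\qquad \hat f_m(x_0)=2f_{\mathbf z,x_0}(x_0). \tag{2.1}
$$

The minimization in Ref. 13 is the case $\omega_i=w(x_0,x_i)/m$, where $w(x_0,\cdot)$ is a vicinity function divided by its integral. The factor 2 undoes the shrinkage caused by the penalty. The next statement adapts Stone's theorem (Ref. 18), using a selection density as in Ref. 9.

**Proposition 2.1.** *Let $S=\sum_i\omega_i$. The rule (2.1) is consistent for $\mu$ if*

(a) *$E(S-1)^2\to0$ and $E\sum_i\omega_i^2\to0$;*

(b) *$\max\{\|x_i-x_0\|:\omega_i>0\}\to0$ in probability;*

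(c) *the measures $A\mapsto E\sum_i\omega_i1_A(x_i)$ have $\mu$-densities $W_m$ with $\lim_{T\to\infty}\limsup_m\int_{W_m>T}W_m\,d\mu=0$.*

**Proof.** For a Lipschitz function $\varphi$ with $|\varphi|\le1$,

$$
E\sum_i\omega_i|f_\rho-\varphi|(x_i)\le T\|f_\rho-\varphi\|_{L^1(\mu)}+2\int_{W_m>T}W_m\,d\mu ,
$$

and $\sum_i\omega_i|\varphi(x_i)-\varphi(x_0)|\to0$ in probability. Choosing first $T$ and then $\varphi$ shows that $\sum_i\omega_if_\rho(x_i)-f_\rho(x_0)\to0$ in probability. The noise $\sum_i\omega_i(y_i-f_\rho(x_i))$ has second moment at most $E\sum_i\omega_i^2$. Hence $\sum_i\omega_iy_i-f_\rho(x_0)\to0$ in probability.

Write $f=f_{\mathbf z,x_0}$. Comparison with the zero function gives $\|f\|_K^2\le S$, and the normal equation is $f=\sum_i\omega_i(y_i-f(x_i))K_{x_i}$. Evaluating it at $x_0$, we obtain

$$
\Big|(1+S)f(x_0)-\sum_i\omega_iy_i\Big|\le(1+2\sqrt S)\sum_i\omega_i\|K_{x_i}-K_{x_0}\|_K .
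$$

The right side tends to zero in probability, so $2f(x_0)-f_\rho(x_0)$ does too. Since $f(x_0)^2\le S$, the squared errors are uniformly integrable. □

We now choose the vicinity function so that no small set of inputs is used too often.

**Proposition 2.2.** *Let $V_m(x)$ be balls centered at $x$, whose radii are measurable and tend to zero for every $x$. Suppose that for each $\eta>0$ there is $\delta>0$ such that, for every $L<\infty$ and all large $m$,*

$$
\mu\{x:\ m\,\mu(V_m(x)\setminus A)\le L\}\le\eta\qquad\text{whenever }\mu(A)\le\delta. \tag{2.2}
$$

*Then there are functions $w_m(x,\cdot)\ge0$, vanishing outside $V_m(x)$, for which (2.1) with $\omega_i=w_m(x_0,x_i)/m$ is consistent for $\mu$.*

**Proof.** A diagonal argument over $\eta=1,\frac12,\frac13,\dots$ allows us to replace $L$ in (2.2) by one sequence $L_m\to\infty$. Let $G=\{x:m\mu(V_m(x))>L_m\}$. Taking $A=\emptyset$ gives $\mu(G)\to1$. Consider the functions $w\in L^2(\mu\otimes\mu)$ with

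$$
0\le w(x,x')\le\frac m{L_m}1_{V_m(x)}(x'),\qquad\int w(x,x')\,d\mu(x')=1_G(x).
$$

They form a nonempty, closed, bounded, convex set. Let $w_m$ minimize $\int W^2d\mu$ over this set, where $W(x')=\int w(x,x')\,d\mu(x)$. Condition (b) is clear. Condition (a) holds because $E(S-1_G(x_0))^2\le E\sum_i\omega_i^2\le1/L_m$.

For (c), let $A=\{W_m>T\}$, so that $\mu(A)\le1/T$, and let $G'=\{x:m\mu(V_m(x)\setminus A)>L_m\}$. For $x\in G'$ replace $w_m(x,\cdot)$ by

$$
w_m1_{A^c}+\vartheta(x)\Big(\frac m{L_m}1_{V_m(x)\setminus A}-w_m1_{A^c}\Big),
$$

where $\vartheta(x)\in[0,1]$ makes the integral equal to one. The resulting function $\tilde w$ is admissible, so minimality gives

$$
0\le\iint(\tilde w-w_m)(x,x')\,W_m(x')\,d\mu\,d\mu\le\iint_{G'\times A}w_m(x,x')\,(T-W_m(x'))\,d\mu\,d\mu .
$$

Thus $w_m=0$ almost everywhere on $G'\times A$, and $\int_AW_m\,d\mu\le1-\mu(G')$. Now (2.2) yields (c). □

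## 3. The Relationship between Locality and Hubs

Condition (2.2) says that many neighbors survive the removal of any small set. When only boundedly many survive, no algorithm can succeed. The proof is a two-point comparison in the spirit of Ref. 5. Let $\nu_m(A)$ be the number of the $k_m$ nearest neighbors of $x_0$ that lie outside $A$.

**Proposition 3.1.** *Suppose that for each $\eta>0$ there is $L<\infty$ such that, for infinitely many $m$, some Borel set $A$ (depending on $m$) satisfies*

$$
\mu(A)\le\eta,\qquad P\{\nu_m(A)>L\}\le\eta. \tag{3.1}
$$

*Let $\hat f_m$ be a $k_m$-local rule that tends to zero in probability when the labels are fair signs independent of the inputs. Then for each $\varepsilon>0$ there is $\rho$ with marginal $\mu$ such that*

$$
\limsup_{m\to\infty}P\{f_\rho(x_0)=1,\ |\hat f_m(x_0)|\le\varepsilon\}\ge1-\varepsilon. \tag{3.2}
$$

*In particular, $(k_m)$ is not sufficient for $\mu$.*

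**Proof.** Let $P^0$ refer to fair signs. Take $\eta_j=\varepsilon2^{-j}$, $j\ge1$, and the corresponding $L_j$. Choose $m_1<m_2<\cdots$ and sets $A_j$ satisfying (3.1), with $m_j$ so large that $2^{L_j}P^0\{|\hat f_{m_j}(x_0)|>\varepsilon\}\le\eta_j$.

Put $A=\bigcup_jA_j$. Under $\rho$, let the label be a fair sign on $A$ and equal to 1 outside $A$. Then $f_\rho=1_{A^c}$ and $\mu(A)\le\varepsilon$. Given the inputs, the law of the labels read by the rule has density at most $2^{\nu_m(A)}\le2^{\nu_m(A_j)}$ with respect to their law under $P^0$. Therefore $P\{|\hat f_{m_j}(x_0)|>\varepsilon\}\le2\eta_j\to0$. □

## 4. Error Analysis

In this section $\mu$ is a Gaussian measure with infinite-dimensional support. After a translation and a restriction to the support, it is the law of

$$
x=\sum_j\sqrt{\lambda_j}\,g_je_j,\qquad\lambda_1\ge\lambda_2\ge\cdots>0,\qquad\sum_j\lambda_j<\infty,
$$

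where $(e_j)$ is an orthonormal basis and the $g_j$ are independent standard normal variables. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Sequences carry the $\ell^2$ norm.

Given sequences $p,v$ with $q_j:=1+v_j-p_j^2>0$, couple $x$ to a point $x'$ with coordinates

$$
g_j'=p_jg_j+\sqrt{q_j}\,\xi_j, \tag{4.1}
$$

where the $\xi_j$ are further independent standard normal variables. Thus $g_j'$ has variance $1+v_j$. The relative entropy of this coupling with respect to $\mu\otimes\mu$, and its distortion $E\|x-x'\|^2$, are

$$
I=\frac12\sum_j(v_j-\log q_j),\qquad\mathcal D=\sum_j\lambda_j(2+v_j-2p_j).
$$

Both are sums of nonnegative convex functions of $(p_j,v_j)$. For $0\le C\le\infty$ define

$$
R_C(D)=\inf\{I:\ \mathcal D\le D,\ \|v\|\le C\}.
$$

The case $C=\infty$ is explicit. For $s>0$ put

$$
u_j=s\lambda_j,\qquad a_j=\frac{u_j}{1+u_j},\qquad n=\sum_ja_j^2 .
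$$

The minimizer of $I+s\mathcal D/2$ has $p_j=a_j$, $q_j=1-a_j$ and $v_j=-a_j(1-a_j)$. Hence $R_\infty(D(s))=\ell(s)$, where

$$
D(s)=\sum_j\lambda_j(1-a_j)(2-a_j),\qquad\ell(s)=\frac12\sum_j\big(a_j^2-a_j-\log(1-a_j)\big)\ \ge\ \frac34n. \tag{4.2}
$$

The function $D(s)$ is strictly decreasing, while $\ell(s)$ increases continuously from 0 to $\infty$. Define $s_m$ and $D_m$ by

$$
\ell(s_m)=\log(m/k_m),\qquad D_m=D(s_m).
$$

As $m\to\infty$ we have $s_m\to\infty$, so $n\to\infty$ and each $a_j\to1$.

**Theorem 4.1.** *The sequence $(k_m)$ is sufficient for $\mu$ if and only if*

$$
\log m-R_C(D_m)\to\infty\qquad\text{for some }C<\infty. \tag{4.3}
$$

*If (4.3) holds, a consistent $k_m$-local rule is obtained from (2.1). If it fails, every $k_m$-local rule either fails to tend to zero in probability on fair signs, or satisfies (3.2) for each $\varepsilon>0$ and a suitable $\rho$.*

The proof needs three lemmas. The first describes the optimal coupling.

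**Lemma 4.1.** *Let $D=D(s)$ and $0\le C<\infty$. The infimum $R_C(D)$ is attained at a point with $\mathcal D=D$. There are $t\in[\frac12,2]$ and a sequence $\psi$ such that, at this point,*

$$
\frac1{q_j}=1+tu_j-\psi_j,\qquad p_j=tu_jq_j,\qquad0\le\psi_j\le\min\{\tfrac12,tu_j\},\qquad-\tfrac14\le v_j\le0, \tag{4.4}
$$

$$
\langle\psi,v\rangle=-C\|\psi\|,\qquad|t-1|\sqrt n\lesssim\|\psi\|\lesssim\sqrt n. \tag{4.5}
$$

*Moreover, for all $0\le C'<\infty$ and $D'>0$,*

$$
R_{C'}(D')\ge R_C(D)+\frac{C-C'}2\|\psi\|+\frac{ts}2(D-D'). \tag{4.6}
$$

**Proof.** Take $v=0$, finitely many $p_j$ close to 1, and the other $p_j$ equal to zero. This gives $I<\infty$ and $\mathcal D<D$. Since $v_j-\log q_j=p_j^2+(q_j-1-\log q_j)$, a bound on $I$ confines all $(p_j,v_j)$ to one compact subset of the domain. A diagonal argument and Fatou's lemma therefore give a minimizer.

If $C>0$, Slater's condition provides multipliers $t,\chi\ge0$, with complementary slackness, such that this point minimizes $I+\frac{ts}2\mathcal D+\frac\chi4\|v\|^2$. Differentiation in one coordinate gives $p_j=tu_jq_j$ and

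$$
\psi_j:=1+tu_j-1/q_j=-\chi v_j .
$$

If $C=0$, we fix $v=0$, use only the multiplier $t$, and define $\psi_j=1+tu_j-1/q_j$. In both cases $\psi_jv_j\le0$.

Fix $j$ and write $u'=tu_j$. As a function of $\psi_j$, the quantity $v_j=u'^2q_j^2+q_j-1$ is strictly increasing. It equals $-u'/(1+u')^2$ at 0 and is positive at $\frac12$. So $\psi_jv_j\le0$ forces $0\le\psi_j<\frac12$ and $-\frac14\le v_j\le0$. Then $q_j\le1$, that is, $\psi_j\le u'$. This proves (4.4), and complementary slackness gives $\langle\psi,v\rangle=-C\|\psi\|$. If $t=0$, then $p=v=0$ and $\mathcal D=2\sum\lambda_j>D$. Hence $t>0$ and $\mathcal D=D$.

Write $d(u',\psi_j)=2+v_j-2p_j=(1-p_j)^2+q_j$, so that $d(u,0)=(2+u)/(1+u)^2$. Both $1-p_j$ and $q_j$ are at least $1/(1+2u')$. Also $v_j\le0$ and $1-p_j\le1/(1+u')$. Therefore

$$
d(2u',0)\le d(u',\psi_j)\le\frac2{1+u'}\le d(u'/2,0).
$$

Summing gives $D(2ts)\le D(s)\le D(ts/2)$, so $\frac12\le t\le2$. It follows that $q_j\asymp1/(1+u_j)$ and $\psi_j\le3a_j$.

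Next, $|\partial_\psi d|=q^2|1-2p(1-\psi)|\le q^2$ and $-\partial_ud(u,0)\ge(1+u)^{-2}$. Since $D(s)=\sum_j\lambda_jd(tu_j,\psi_j)$,

$$
\frac{|t-1|}4\,n\le s|D(ts)-D(s)|\le\sum_ju_jq_j^2\psi_j\lesssim\sqrt n\,\|\psi\| .
$$

This completes (4.5). Finally, our point is stationary in every coordinate for the convex function $I+\frac{ts}2\mathcal D-\frac12\langle\psi,v\rangle$, and hence minimizes it. The Cauchy–Schwarz inequality now gives (4.6). □

For $C=\infty$, (4.4) holds with $t=1$ and $\psi=0$.

**Lemma 4.2.** *Fix $M\ge1$. Let $Z=\sum_j\big(\kappa_j(\xi_j^2-1)+\gamma_j\xi_j\big)$ have variance $\sigma^2=\sum_j(2\kappa_j^2+\gamma_j^2)<\infty$. Assume that $|\kappa_j|\le M$ for all $j$ and $|\kappa_j|\ge1/M$ for $j\le4$. As $\sigma\to\infty$, the density of $Z/\sigma$ tends to the standard normal density, uniformly on $\mathbb R$ and uniformly in the coefficients.*

**Proof.** The characteristic function of $Z$ is

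$$
\Phi(\zeta)=\prod_je^{-i\kappa_j\zeta}(1-2i\kappa_j\zeta)^{-1/2}\exp\Big\{-\frac{\gamma_j^2\zeta^2}{2(1-2i\kappa_j\zeta)}\Big\}.
$$

With constants depending only on $M$, we have $\log\Phi(\zeta)=-\frac12\sigma^2\zeta^2(1+O(\zeta))$ near zero, and $|\Phi(\zeta)|\le e^{-c\sigma^2\zeta^2}$ for $|\zeta|\le1$. The modulus of each factor is nonincreasing in $|\zeta|$. Using the first four factors, we get $|\Phi(\zeta)|\le c'\zeta^{-2}e^{-c\sigma^2}$ for $|\zeta|\ge1$. Thus $\Phi(\zeta/\sigma)\to e^{-\zeta^2/2}$ in $L^1(\mathbb R)$, and Fourier inversion applies. □

Let $\pi$ be the law of $(x,x')$ under the optimal coupling (4.1) for $R_C(D)$, where $D=D(s)$. Let $\pi_x$ be the conditional law of $x'$ given $x$, and $\pi'$ the law of $x'$. For a sequence $b$ with $b_j=O(\lambda_j)$, put $Q_b(x)=\frac12\sum_jb_j(g_j^2-1)$, so that $\int Q_b^2\,d\mu=\|b\|^2/2$. Define

$$
U(x,x')=\frac s2\big(\|x-x'\|^2-D\big)-Q_a(x),\qquad\Psi(x')=Q_\psi(x')-\frac12\langle\psi,v\rangle .
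$$

Both have mean zero under $\pi$. The sublevel sets of $U(x,\cdot)$ are the balls centered at $x$.

Since $p_j$ and $1-q_j$ lie in $[0,2u_j]$, Kakutani's theorem shows that $\pi_x$ is equivalent to $\mu$, with density equal to the product of the coordinate densities. By (4.4), the logarithm of the $j$th factor is a constant plus

$$
-\frac{tu_j}2(g_j-g_j')^2+\frac{b_j}2g_j^2+\frac{\psi_j}2g_j'^2,\qquad b_j:=p_j(1-\psi_j).
$$

The logarithm of the density has $\pi$-mean $R_C(D)$. Hence

$$
\frac{d\pi_x}{d\mu}(x')=\exp\{R_C(D)-tU(x,x')+Q_{b-ta}(x)+\Psi(x')\}. \tag{4.7}
$$

For $C=\infty$ this equals $e^{\ell(s)-U}$. We have $\partial b_j/\partial\psi_j=-p_j^2$ and $|tu_j/(1+tu_j)-ta_j|\le|t-1|a_j$, so (4.5) gives

$$
\|b-ta\|\le\|\psi\|+|t-1|\sqrt n\lesssim\|\psi\|. \tag{4.8}
$$

**Lemma 4.3.** *For each $\eta>0$ there is $c_\eta>0$ such that the following hold for all large $s$ and all $C\in[0,\infty]$.*

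(i) *$E_\pi U^2\lesssim n$.*

(ii) *For every $x$, the density of $U$ under $\pi_x$ is $\lesssim n^{-1/2}$. For $x$ outside a set of $\mu$-measure at most $\eta$, it is at least $c_\eta n^{-1/2}$ on $[-\sqrt n,\sqrt n]$.*

(iii) *For every interval $J$ of length one and every Borel set $F$, $\ \pi\{U\in J,\ x'\in F\}\lesssim\pi'(F)n^{-1/2}+n^{-1}$.*

**Proof.** Up to a constant, $U$ is the sum of the independent terms $\frac{u_j}2(g_j-g_j')^2-\frac{a_j}2g_j^2$. Each has variance $\lesssim a_j^2$, because $E(g_j-g_j')^2\le2/(1+tu_j)$. This proves (i).

Given $x$, the centered variable $U$ has the form in Lemma 4.2 with $\kappa_j=u_jq_j/2\asymp a_j$. Its variance is thus $\gtrsim n$. By (i) and Markov's inequality, its conditional variance and squared conditional mean are $\lesssim n/\eta$ outside a set of measure $\eta$. Lemma 4.2 gives (ii).

Given $x'$, the $g_j$ are independent normal variables with means $\tilde p_jg_j'$ and variances $\tilde q_j$, where $\tilde p_j=p_j/(1+v_j)\le\frac43$ and $\tilde q_j=q_j/(1+v_j)$. Now the coefficients in Lemma 4.2 are

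$$
\kappa_j=\tfrac12u_ja_j\tilde q_j\asymp a_j^2,\qquad\gamma_j=-u_j\sqrt{\tilde q_j}\,(1-a_j\tilde p_j)\,g_j' .
$$

Using $\kappa_j$ when $a_j>\frac12$ and $\gamma_j$ otherwise, we see that the conditional variance is $\gtrsim\sum_ja_j^2\min\{1,g_j'^2\}$. Under $\pi'$ this sum has mean $\gtrsim n$ and variance at most $n$. So, outside a set of $\pi'$-measure $\lesssim1/n$, the conditional density of $U$ is $\lesssim n^{-1/2}$. This proves (iii). □

**Proof of Theorem 4.1.** Suppose first that $k_m$ has a bounded subsequence. Then (4.3) fails, since $R_C(D_m)\ge\log(m/k_m)$, and (3.1) holds with $A=\emptyset$. We may therefore assume that $k_m\to\infty$.

Let $V_m^-(x)$ and $V_m^+(x)$ be the open balls centered at $x$ of measures $k_m/(2m)$ and $2k_m/m$. They exist because spheres are null sets, and their radii tend to zero. By Chebyshev's inequality, with probability tending to one, the $k_m$ nearest neighbors of $x_0$ include all sample points in $V_m^-(x_0)$ and lie in $V_m^+(x_0)$.

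Fix $\eta>0$ and $0<C<\infty$. Let $m$ be large, $s=s_m$ and $R_C=R_C(D_m)$. The constants $c,c_1,c_2$ below depend only on $\eta$. It is essential that they do not depend on $C$.

*Step 1: locating the vicinities.* Apply (4.7) and Lemma 4.3(ii) to the unconstrained coupling. For $x$ outside a set of measure $\eta$ and for $|h|\le\sqrt n-1$, the measure $\mu\{U(x,\cdot)<h\}$ equals $(k_m/m)\,e^h/\sqrt n$ up to factors depending only on $\eta$. Hence, with $h_\pm=\frac12\log n\pm c$,

$$
\{U(x,\cdot)<h_-\}\subset V_m^-(x)\subset V_m^+(x)\subset\{U(x,\cdot)<h_+\}. \tag{4.9}
$$

From now on, $\pi$ is the coupling for our fixed $C$. Call $x$ *good* if (4.9) holds, the lower bound in Lemma 4.3(ii) holds, and $|Q_{b-ta}(x)|\le c\|\psi\|$. By (4.8) and Chebyshev's inequality, the good points have measure at least $1-3\eta$. By (4.5),

$$
|th_\pm-\tfrac12\log n|\le2c+|t-1|\sqrt n\lesssim c+\|\psi\|. \tag{4.10}
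$$

We shall use (4.7) in the form

$$
\mu(H)=e^{-R_C-Q_{b-ta}(x)}\int_He^{tU-\Psi}\,d\pi_x\qquad\text{for Borel sets }H. \tag{4.11}
$$

*Step 2: removing one small set.* Let $A_*=\{Q_\psi<-\frac C4\|\psi\|\}$. Then $\mu(A_*)\le8/C^2$, and $\Psi\ge\frac C4\|\psi\|$ outside $A_*$ by (4.5). Lemma 4.3(ii) gives $\int_{U<h_+}e^{tU}d\pi_x\lesssim e^{th_+}/\sqrt n$. By (4.9)–(4.11), every good $x$ satisfies

$$
\log\mu(V_m^+(x)\setminus A_*)\le-R_C+c_1+\Big(c_1-\frac C4\Big)\|\psi\|. \tag{4.12}
$$

*Step 3: removing an arbitrary small set.* Let $\mu(A)\le\delta$, and put $F=A\cup\{\Psi>T\|\psi\|\}$ and $J=[h_--1,h_-)$. A Gaussian integration gives

$$
\int\Big(\frac{d\pi'}{d\mu}\Big)^2d\mu=\prod_j(1-v_j^2)^{-1/2}\le e^{2C^2}.
$$

Also $E_{\pi'}\Psi^2\le\|\psi\|^2$. Thus $\pi'(F)\le e^{C^2}\sqrt\delta+T^{-2}$.

Choose $T$ large depending only on $\eta$, and $\delta$ small depending only on $\eta$ and $C$. By Lemma 4.3(iii) and Markov's inequality, $\pi_x\{U\in J,\ x'\in F\}\le c_\eta/(2\sqrt n)$ outside a set of measure $\eta$. For the good points outside this set, $\pi_x\{U\in J,\ x'\notin F\}\ge c_\eta/(2\sqrt n)$. By (4.9)–(4.11), on a set of measure at least $1-4\eta$,

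$$
\log\mu(V_m^-(x)\setminus A)\ge-R_C-c_2-c_2\|\psi\|. \tag{4.13}
$$

*Step 4: conclusion.* Suppose that (4.3) holds with the constant $C'$. Take $C=C'+2c_2$. By (4.6), $R_C+c_2\|\psi\|\le R_{C'}$. So (4.13) gives

$$
m\,\mu(V_m^-(x)\setminus A)\ge\exp\{\log m-R_{C'}-c_2\}\to\infty .
$$

This is (2.2), with $4\eta$ in place of $\eta$. Proposition 2.2 provides a consistent rule that reads only labels in $V_m^-(x_0)$. To make it $k_m$-local, output zero when this ball contains more than $k_m$ sample points. That event has probability tending to zero, so consistency is preserved.

Suppose instead that (4.3) fails. Take $C\ge4c_1$ with $8/C^2\le\eta$. Along a subsequence, $me^{-R_C}$ is bounded. Along it, (4.12) bounds the expected number of sample points in $V_m^+(x_0)\setminus A_*$ uniformly over good $x_0$. Markov's inequality gives $L$ such that $P\{\nu_m(A_*)>L\}\le5\eta$ for infinitely many $m$. As $\eta$ is arbitrary, Proposition 3.1 applies. This proves Theorem 4.1. □

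If the number of eigenvalues in a dyadic interval is bounded, then $\sum_ja_j^2(1-a_j)^2$ is bounded in $s$. In that case $R_C(D_m)=R_\infty(D_m)$ for large $C$, and (4.3) reduces to $k_m\to\infty$, in agreement with Ref. 19. When $k_m$ grows like a power of $m$, the condition involves only $R_0$.

**Corollary 4.1.** *If $(k_m)$ is sufficient for $\mu$, then*

$$
R_0(D_m)\le\log m+O\big(\sqrt{\log m}\big). \tag{4.14}
$$

*The converse holds if $\liminf_m\log k_m/\log m>0$.*

**Proof.** By (4.2), $n\le2\log m$. Applying (4.5) and (4.6) with $C=0$ gives $R_{C'}(D_m)\ge R_0(D_m)-O(C'\sqrt{\log m})$. So (4.3) implies (4.14).

Conversely, mix the minimizers for $R_\infty$ and $R_0$ with weights $\varepsilon=C/\sqrt{2\log m}$ and $1-\varepsilon$. The mixture has $\|v\|\le\varepsilon\sqrt n\le C$. By convexity,

$$
\log m-R_C(D_m)\ge(1-\varepsilon)(\log m-R_0(D_m))+\varepsilon\log k_m ,
$$

which tends to infinity if $C$ is large. □

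The weights of Proposition 2.2 depend on $\mu$. They can be replaced by weights computed from the inputs. Given $k$, let $\Omega$ consist of the nonnegative matrices $(\omega_{ij})_{i,j=0}^m$ whose row and column sums are at most one, and for which $\omega_{ij}=0$ unless $x_j$ is one of the $k$ nearest neighbors of $x_i$ among the other $m$ points. Put

$$
\hat\omega=\arg\max_{\omega\in\Omega}\sum_{i,j}(\omega_{ij}-\omega_{ij}^2),\qquad\omega_i=\hat\omega_{0i}. \tag{4.15}
$$

The maximizer is unique by strict concavity. This construction combines degree-constrained neighbor graphs (Ref. 12) with quadratically regularized transport (Ref. 3).

**Theorem 4.2.** *Let $(k_m)$ be sufficient for $\mu$, and let $k_m'=o(m)$ satisfy $\log(k_m'/k_m)/\sqrt{\log m}\to\infty$. Then (2.1), with the weights (4.15) for $k=k_m'$, is consistent for $\mu$.*

**Proof.** Let $k''=\sqrt{k_mk_m'}$, and let $D''$ be the corresponding distortion. By (4.6), the convex function $R_0$ has the subgradient $-ts/2\le-s/4$ at $D(s)$, whereas $R_\infty$ has slope $-s/2$ there. Hence $R_0(D'')\le R_0(D_m)-\frac12\log(k''/k_m)$. Together with (4.14), this gives

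$$
(\log m-R_0(D''))/\sqrt{\log m}\to\infty .
$$

Let $\pi$ be the optimal coupling for $R_0(D'')$. Both of its marginals are $\mu$. The three random terms in (4.7) have second moments $O(\log m)$. By (4.7) for $C=\infty$, the ball centered at $x$ with radius $\|x-x'\|$ has measure at most $(k''/m)e^{U(x,x')}$. Let $V(x)$ be the ball centered at $x$ of measure $k_m'/(2m)$. It follows that the event

$$
F=\Big\{\frac{d\pi_x}{d\mu}(x')\le\frac m{\log m},\ \ x'\in V(x)\Big\}
$$

satisfies $\pi(F)\to1$.

Put $w=1_F\,d\pi_x/d\mu$ and $\tilde\omega_{ij}=w(x_i,x_j)/m$ for $i\ne j$, with zero diagonal. Given $x_i$, the $i$th row sum and the $i$th column sum each have mean at most one and variance at most $1/\log m$. The unconditional mean of a row sum is $\pi(F)$. Scale down the rows, and then the columns, whose sums exceed one. Then set to zero each row $i$ for which $V(x_i)$ contains more than $k_m'$ other points. This produces a member of $\Omega$, and the expected mass lost is $o(m)$. All entries are at most $1/\log m$, so the expected maximum in (4.15) is $(1-o(1))(m+1)$.

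Distance ties have probability zero, so $\hat\omega$ is equivariant under permutations of $x_0,\dots,x_m$. Therefore $E(S-\sum_i\omega_i^2)\to1$. As $S\le1$, condition (a) of Proposition 2.1 follows. By the same symmetry,

$$
E\sum_i\omega_i1_A(x_i)=E\Big[1_A(x_0)\sum_i\hat\omega_{i0}\Big]\le\mu(A),
$$

which gives (c). Condition (b) holds because $k_m'=o(m)$ and $\mu$ has full support. □

## 5. Examples

We now evaluate the threshold for the class of all Gaussian inputs and for inputs with a polynomial spectrum. We then show that some assumption on the inputs is needed.

### 5.1. *The cube-root law*

**Theorem 5.1.** *The sequence $(k_m)$ is sufficient for every infinite-dimensional Gaussian measure if and only if (1.1) holds with $\theta=1/3$.*

**Proof.** Write $\ell=\log(m/k_m)$. The choice $v=0$, $p_j=(3a_j-a_j^2)/2$ has distortion $D_m$. We compare its $j$th entropy term, $-\frac12\log(1-p_j^2)$, with the $j$th term of $\ell$ in (4.2). As functions of $a=a_j$, both vanish at zero, and the ratio of their derivatives is

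$$
\frac{2(3-a)}{4+a(1-a)(4-a)}\le\frac32 .
$$

Hence $R_0(D_m)\le\frac32\ell$ for every covariance. So (1.1) with $\theta=1/3$ implies (4.14), and Corollary 4.1 applies.

Conversely, suppose that $(\frac13\log m-\log k_m)/\sqrt{\log m}\to\infty$ along a subsequence. We select $m_1<m_2<\cdots$ from it and build the spectrum in blocks. Put $\ell_i=\log(m_i/k_{m_i})$ and $N_i=\lceil\ell_i^2\rceil$. The $i$th block consists of $N_i$ eigenvalues equal to $2^{-i}/N_i$. With $M_i=N_1+\dots+N_{i-1}$, we take $m_i$ so large that $\ell_i\ge2$, $\ell_i$ is increasing, and $M_i\log(1+2^iN_i)\le\sqrt{\ell_i}$.

Let $m=m_i$ with $i$ large. Since $n\le\frac43\ell$ and $N_i\ge\ell^2$, we have $a_j^2\le4/(3\ell)$ in block $i$, and hence for all $j>M_i$. In particular $s_m\le2^iN_i$, so the first $M_i$ terms of $\ell$ contribute at most $\sqrt\ell$. The other terms equal $\frac34a_j^2(1+O(\ell^{-1/2}))$. Therefore

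$$
\sum_{j>M_i}a_j^2=\tfrac43\ell+O(\sqrt\ell).
$$

For any $p$ with $v=0$ and $\mathcal D\le D_m$,

$$
I\ge I+\frac{3s_m}4(\mathcal D-D_m)\ge\sum_j\Big[\frac{p_j^2}2+\frac34u_j(3a_j-a_j^2-2p_j)\Big].
$$

As $p_j<1$, every term is at least $-\frac34a_j(2-a_j)\ge-1$. For $j>M_i$, minimizing over $p_j$ bounds the term below by

$$
\tfrac34u_j(3a_j-a_j^2)-\tfrac98u_j^2=\tfrac98a_j^2\big(1+O(\ell^{-1/2})\big).
$$

Thus $R_0(D_m)\ge\frac32\ell-O(\sqrt\ell)$. Since $\frac32\ell-\log m=\frac32(\frac13\log m-\log k_m)$, condition (4.14) fails. □

By Theorem 4.2, for any $0<\varepsilon<2/3$, the single algorithm given by (2.1) and (4.15) with $\lceil m^{1/3+\varepsilon}\rceil$ neighbors is consistent for all these measures simultaneously.

### 5.2. *Polynomial spectra and Brownian motion*

**Theorem 5.2.** *Let $\lambda_j=\lambda j^{-1/\alpha}(1+O(j^{-1/2}))$, where $\lambda>0$ and $0<\alpha<1$. Then $(k_m)$ is sufficient for $\mu$ if and only if (1.1) holds with*

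$$
\theta=1-\left[\frac{(1+\alpha)\,\Gamma(2-\alpha)\,\Gamma(1+\alpha/2)}{\Gamma(1-\alpha/2)}\right]^{1/(1-\alpha)}.
$$

*This exponent is positive.*

**Proof.** For $C\in\{0,\infty\}$, let $\phi_C(u)$ be the minimum of $\frac12[v-\log q+u(2+v-2p)]$ over one coordinate, with $v=0$ when $C=0$. The multipliers found in Sec. 4 give

$$
R_C(D_m)=\sup_{s>0}\Big\{\sum_j\phi_C(s\lambda_j)-\frac{sD_m}2\Big\}. \tag{5.1}
$$

Here $\phi_\infty(u)=\frac12[\log(1+u)+u/(1+u)]$, and $\phi_0'(u)=1-p$, where $p\in[0,1)$ solves $u=p/(1-p^2)$. In both cases $\phi_C(0)=0$ and $0\le\phi_C'(u)\le1/(1+u)$.

The number of eigenvalues above $\tau$ is $(\lambda/\tau)^\alpha+O(\tau^{-\alpha/2})$, uniformly in $\tau>0$. Hence

$$
\sum_j\phi_C(s\lambda_j)=\Lambda_C(\lambda s)^\alpha+O(s^{\alpha/2}),\qquad\Lambda_C=\int_0^\infty\phi_C'(u)u^{-\alpha}du .
$$

These are beta integrals:

$$
\Lambda_\infty=\frac{1+\alpha}2\Gamma(\alpha)\Gamma(1-\alpha),\qquad
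\Lambda_0=\frac1{1-\alpha}\int_0^1\Big(\frac p{1-p^2}\Big)^{1-\alpha}dp=\frac{\Gamma(\alpha)\Gamma(1-\alpha/2)}{2(1-\alpha)\Gamma(1+\alpha/2)}.
$$

Thus $1-\theta=(\Lambda_\infty/\Lambda_0)^{1/(1-\alpha)}$. The unique unconstrained minimizer has $v\neq0$, so $\phi_0>\phi_\infty$ on $(0,\infty)$. Integration by parts gives $\Lambda_0>\Lambda_\infty$, and so $\theta>0$.

Only values $s=O(D_m^{-1/(1-\alpha)})$ matter in (5.1). Therefore

$$
R_C(D_m)=(1-\alpha)\Lambda_C^{1/(1-\alpha)}\Big(\frac{2\alpha\lambda}{D_m}\Big)^{\alpha/(1-\alpha)}+O\big(D_m^{-\alpha/(2-2\alpha)}\big).
$$

Comparing $C=0$ with $C=\infty$, we find

$$
R_0(D_m)=\frac{\log(m/k_m)}{1-\theta}+O\big(\sqrt{\log m}\big).
$$

So (4.14) is equivalent to (1.1), and Corollary 4.1 completes the proof. □

Brownian motion in $L^2[0,1]$ has $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, and the Brownian bridge has $\lambda_j=\pi^{-2}j^{-2}$. In both cases $\alpha=\frac12$, and the reflection formula for $\Gamma$ gives

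$$
\theta=1-\frac{9\,\Gamma(1/4)^4}{512\,\pi}\approx0.0332 .
$$

In particular, no algorithm trained on a polylogarithmic number of neighbors is consistent for Brownian inputs.

### 5.3. *Non-Gaussian inputs*

The following construction is modeled on the classical counterexamples for the nearest neighbor average (see Ref. 6).

**Proposition 5.1.** *For every sequence $k_m=o(m)$ there is a compactly supported measure $\mu$ on $\ell^2$ for which $(k_m)$ is not sufficient.*

**Proof.** Let $x=\sum_{j\ge1}4^{-j}Z_j$, where the $Z_j$ are independent and take values in mutually orthogonal subspaces. With probability $2^{-j}$ let $Z_j=0$. Otherwise let it be uniform on $N_j$ orthonormal vectors.

Given $N_1,\dots,N_{j-1}$, let $P_j$ be the least probability of a value of $(Z_1,\dots,Z_{j-1})$. Choose $m_j>m_{j-1}$ with $2(k_{m_j}+j)\le m_jP_j2^{-j}$. Put $N_j=jm_j$ and $A_j=\{Z_j=0\}$.

For $m=m_j$, the following hold with probability tending to one. The point $x_0$ lies outside $A_j$, and no sample point shares its value of $Z_j$. At least $k_m$ sample points lie in $A_j$ and agree with $x_0$ in the first $j-1$ blocks. These points are at squared distance at most $\frac{17}{15}16^{-j}$ from $x_0$, whereas every sample point outside $A_j$ is at squared distance at least $2\cdot16^{-j}$. Hence $\nu_m(A_j)=0$, and Proposition 3.1 applies. □

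## 6. Conclusions

We have found the exact number of neighbors that local learning requires for every Gaussian input distribution on a Hilbert space. Locality has a cost that no choice of local model can remove, but $m^{1/3}$ neighbors always cover it. Local risk regularization attains the limit once its vicinity function is balanced.

The results concern consistency for all bounded labels, and the regression functions in the lower bound are discontinuous. Two questions remain. Our consistent rules read only local labels, but they use either $\mu$ or the unlabeled inputs outside the vicinity, and we do not know whether this can be avoided. It would also be of interest to find the exponent that replaces $1/3$ for Gaussian measures on Banach spaces.
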